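# The Worst-Case Cost of an Unknown User Distribution in Joint Content Delivery and Caching Placement via Reactive Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves Poisson requests for a file by reactive multicast, and every cache node that decodes a transmission serves its own region afterwards. Lv, Huang and Wang proposed a learning algorithm for this model when the spatial distribution of users is unknown. In this paper, we bound what any learning scheduler can achieve in the worst case over networks. We assume that the shadowing law is known, all request locations are observed, computation is unlimited, and the mean cost of serving one user varies over the cell by at most a fixed factor $\beta$. Let $\Lambda$ be the expected number of requests and $m$ the number of previously observed locations. The best ratio to the optimal cost under a known distribution has three regimes. It is $\Theta(\beta\ln x/\ln\ln x)$ as $x=\Lambda/(m+1)\to\infty$. It lies between $\beta-o(1)$ and $O(\beta)$ throughout $\Lambda\le m=o(\Lambda^2)$. It tends to one when $m\gg\Lambda^2\ln^2\Lambda$. The upper bounds allow any number of cache nodes, overlapping regions and spatially correlated shadowing. The lower bounds use disjoint regions and independent two-state shadowing, and are not claimed for log-normal shadowing.

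## I. Introduction

When cache nodes have no backhaul, the base station (BS) can fill them through the transmissions that serve its users. A stronger transmission costs more and reaches more cache nodes, so its value depends on where later users will appear. Lv, Huang and Wang [1] formulated this trade-off as a Markov decision process (MDP) and proposed learning from past requests. We ask how much any scheduler must lose by having to learn, and how many past requests remove the loss.

### A. Related Works

The learning algorithm of [1, Sec. IV-C] estimates the coefficients of a linear approximation of the value function. The journal version [2] and the extension to limited cache space [3] take the same approach for disjoint regions. Convergence of these coefficients does not bound the cost relative to the optimum. We know of no earlier lower bound for learning in this model.

General results cover MDPs with observed exogenous inputs. The minimax regret in [4] grows with an effective dimension of the input, and that in [5] with the number of exogenous states. Here both quantities can grow with the number of cache nodes.

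Online covering with a sample is studied in [6], [7]. Given a $p$-fraction of the input, [7] obtains a tight ratio $\log(1/p)/\log\log(1/p)$ for metric facility location, while its set cover ratio also depends on the size of the set system. In those problems any set can be bought at any time, and the benchmark is offline. In ours, the available sets are random, each purchase opportunity costs a transmission, and the benchmark is online.

Our proofs borrow several ideas: multi-scale lower bounds as in [8], optimization on a sample [9], the Occam argument [10], rejection sampling, and the total-variance analysis of MDPs [11].

### B. Our Contributions

We consider the model of [1] without proactive placement, with a known shadowing law and a fixed bound $\beta$ on the spread of mean user costs. All ratios are worst case over networks, and computation is not restricted.

- **Short history.** The optimal ratio is $\Theta(\beta\ln x/\ln\ln x)$ as $x=\Lambda/(m+1)\to\infty$ (Theorems 1 and 2). The matching algorithm makes all its cheap placements once and reuses them in every learning phase.
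- **A long plateau.** One lifetime of data, $m=\Lambda$, gives ratio $O(\beta)$. Yet $o(\Lambda)$ lifetimes cannot bring the ratio below $\beta-o(1)$ (Theorem 3).
- **Near-optimality.** For fixed $0<\epsilon<\beta-1$, ratio $1+\epsilon$ requires $\Omega(\Lambda^2)$ samples, and $O(\Lambda^2\ln^2\Lambda)$ samples suffice for any number of cache nodes (Theorems 3 and 4).

The lower bounds are built from links that are either open or blocked. They limit guarantees over all shadowing laws, and a particular law may admit better ones.

Section II describes the system and Section III formulates the problem. Sections IV and V treat short and long request histories, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. File Request Model

Let $\mathcal X$ be the set of possible user locations. There are $N_C$ cache nodes with service regions $\mathcal C_1,\dots,\mathcal C_{N_C}\subseteq\mathcal X$, which may overlap and need not cover $\mathcal X$. The segments of a file in [1] have separate costs and cache states and independent shadowing, so it is enough to study one segment.

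**Model 1 (Requests).** Time is scaled so that requests form a unit-rate Poisson process on $[0,\Lambda]$, where $\Lambda=\lambda_fT\ge2$. Their locations are i.i.d. with distribution $\mu$. The BS is given $m\ge0$ further independent samples from $\mu$ at time zero. As in [1], it sees the location of every request, including those served by cache nodes.

### B. File Transmission with Wireless Caching

All cache nodes start empty. Let $A_t$ be the set of locations that no filled cache node covers at time $t$. A request from this set is a *miss*. The BS transmits exactly at the misses and must reach the requesting user. As in [1, Sec. IV-A], every cache node that can decode the transmission is filled.

### C. Downlink Physical Layer Model

In [1], a transmission with power $P$ and $N$ symbols costs $w_ePN+w_tN$. It is decoded by the receivers whose large-scale gain is at least some threshold $\gamma$. The least cost $\phi(\gamma)$ of attaining that threshold is a decreasing bijection of $(0,\infty)$. We call $\phi(\text{gain})$ the *price* of a receiver. An action is then a *level* $y$, which costs $y$ and reaches all receivers of price at most $y$.

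At each miss the BS observes a shadowing state $Z$ before choosing the level. These states are i.i.d. and independent of the requests, with arbitrary correlation among the links. Cache node $i$ has price $c_i(Z)>0$. A user at $l$ has price $u(l,Z)=\phi(\rho(l)\eta)$, where $\rho(l)$ is its path gain and $\eta$ is a component of $Z$. We choose the cost unit so that

$$1\le \mathbb E\,u(l,Z)\le\beta\qquad\text{for all }l\in\mathcal X. \tag{1}$$

A finite $\beta$ exists, for example, under log-normal shadowing with path gains bounded above and away from zero.

A level $y\ge u(l,Z)$ changes the uncovered set from $A$ to $A\cap U(Z,y)$, where

$$U(Z,y)=\mathcal X\setminus\bigcup_{i:\,c_i(Z)\le y}\mathcal C_i .$$

## III. Optimal Control and the Learning Problem

### A. Problem Formulation

**Definition 1 (Learning Scheduler).** A *network* consists of the regions, the path gains and the law of $Z$. A learning scheduler knows the network and $\Lambda$, but not $\mu$. It chooses each level from its observations so far, possibly at random.

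Let $J(\mu)$ be its expected total cost, averaged also over the $m$ samples. Let $V(\mu)$ be the least expected cost of a causal scheduler that knows $\mu$.

**Problem 1 (Minimax Ratio).** Determine

$$R_\beta(m,\Lambda)=\sup_{\text{networks satisfying (1)}}\ \inf_{\text{learning schedulers}}\ \sup_\mu\ \frac{J(\mu)}{V(\mu)} .$$

Let $K$ be the number of misses. By (1), and because the first request is a miss,

$$J(\mu)\ge\mathbb EK=\mathbb E\int_0^\Lambda\mu(A_t)\,dt,\qquad V(\mu)\ge\tfrac12 . \tag{2}$$

The first relation also holds for schedulers that know $\mu$.

### B. Optimal Control Policy

Let $v_\mu(t,A)$ be the optimal cost with uncovered set $A$ and remaining time $t$. Only finitely many sets $A$ occur. Bellman's equation is $v_\mu(0,A)=0$ and

$$\partial_tv_\mu(t,A)=\int_A\psi_\mu(t,A,l)\,\mu(dl),\tag{3}$$

where

$$\psi_\mu(t,A,l)=\mathbb E\min_{y\ge u(l,Z)}\big[y+v_\mu(t,A\cap U(Z,y))\big]-v_\mu(t,A).$$

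This is a Lipschitz system of differential equations. By Dynkin's formula, its solution is the optimal cost, and the smallest minimizing level defines an optimal policy $\pi_\mu$. This policy is defined at every location, even outside the support of $\mu$.

**Example 1 (Limit of the Linear Approximation).** Let two cache nodes both cover $\mathcal X$ and have price 2, and let all users have price 1. A state with just one empty node has value zero, so all coefficients of the linear approximation in [1] vanish. Even with exact coefficients, the rule of [1, Problem 5] never fills a node and pays $\Lambda$, whereas $V\le2$. Its worst-case ratio in the present model is therefore at least $\Lambda/2$.

## IV. Scheduling with a Short Request History

### A. Lower Bound

A *blockage network* has disjoint regions with one user location each, and no shadowing on the user links. Each cache link is independently either *open* or *blocked*, with a fixed price in each state. Since $\phi$ is a bijection, any positive prices can be realized.

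**Theorem 1 (Cost of a Short History).** Fix $\beta\ge1$. As $x=\Lambda/(m+1)\to\infty$,

$$R_\beta(m,\Lambda)\ge\Big(\frac1{40}-o(1)\Big)\frac{\beta\ln x}{\ln\ln x},$$

and this holds already for blockage networks.

*Proof.* See Appendix A. ∎

In the construction, the useful cache nodes are rarely reachable, and their users appear on widely separated time scales. A scheduler that knows $\mu$ waits for all of these nodes at once. A learner has to wait again on every scale.

### B. Placement Plans

For the matching upper bound, we first remove time from the problem.

**Definition 2 (Plan).** A *plan* draws i.i.d. states $Z_1,Z_2,\dots$ and picks an integer $y_k\ge0$ after seeing $Z_k$. It may randomize, and it may stop before any draw. Its *weight* is $\Gamma=\sum_k(1+y_k)$ and its *residual set* is $A=\bigcap_kU(Z_k,y_k)$. For a finite measure $\nu$, let

$$W(\nu)=\min_{\text{plans}}\mathbb E[\Gamma+\nu(A)].$$

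A plan is *$r$-sparse* if all its levels lie in $\{0,r,r+1,\dots\}$. Let $W_r(\nu)$ be the minimum over such plans.

These are finite-state stopping problems in which each step costs at least one, so deterministic optimal plans exist.

**Lemma 1 (Plans and Policies).** For every $\mu$, we have $W(\Lambda\mu)\le4V(\mu)$. Moreover, $v_\mu(t,A)\le4\beta V(\mu)$ for all $t\le\Lambda$ and all uncovered sets $A$.

*Proof.* Let a plan simulate the requests and $\pi_\mu$, rounding the levels up. By (2), its mean weight is at most $V+2\mathbb EK\le3V$. Its residual set lies in $A_\Lambda$, and $\Lambda\mathbb E\mu(A_\Lambda)\le\mathbb EK\le V$.

For the second claim, execute an optimal plan for $\Lambda\mu$ on the first misses, using levels $\max(u,y_k)$. Then use level $u$. All later misses lie in the residual set, which is independent of the requests. By (1), the expected cost is at most $\beta W(\Lambda\mu)$. ∎

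Sparse plans have short descriptions relative to their weight, so they can be learned from few samples. They may, however, be up to a factor of order $r$ more expensive. The next lemma removes this loss by means of a *pool* of transmissions at the fixed level $r$. For i.i.d. pool states $Z'_1,Z'_2,\dots$, put

$$B_M=\bigcap_{k\le M}U(Z'_k,r).$$

**Lemma 2 (Sparse Plans after a Pool).** If $r,M\ge1$ are integers and $M\ge rW(\nu)$, then $\mathbb E\,W_r(\nu|_{B_M})\le2W(\nu)$.

*Proof.* We emulate an optimal plan $\mathcal P$ for $\nu$. At each step, let $S$ be the set of states on which $\mathcal P$, given its history, would choose a level below $r$. Draw a fresh state $Z$.

- If $Z\notin S$, pass it to $\mathcal P$ and use the level that $\mathcal P$ chooses.
- If $Z\in S$, use level 0. Read unread pool states until one lies in $S$, and pass that one to $\mathcal P$.

With an infinite pool, each state passed to $\mathcal P$ has the law of $Z$, conditionally on the past. The mean number of pool states read in a step is $\Pr(S)\cdot1/\Pr(S)=1$, or zero if $\Pr(S)=0$. The total therefore has mean at most $W(\nu)$, and it exceeds $M$ with probability at most $1/r$.

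If the first $M$ pool states run out, restart $\mathcal P$ on fresh states and raise its positive levels to at least $r$. The restart has expected objective at most $rW(\nu)$. The weight spent before any restart is at most that of the emulated run. If there is no restart, our residual set intersected with $B_M$ lies in the residual set of that run.

For each fixed pool this defines an $r$-sparse plan. Its objective averages at most $W(\nu)+r^{-1}\cdot rW(\nu)$. ∎

The pool transmissions do not depend on $\nu$, so one pool can serve many successive estimates.

**Lemma 3 (Generalization of Sparse Plans).** Let $g\ge2$ be an integer and $r=2g^2$. Fix sequences $(Z'_k)$ and $(Z_k)$. Let $\nu$ put mass $g$ on each of $s$ independent samples from $\mu$. Define

$$\Xi=\sup_{M,\mathbf y}\Big[\tfrac12gs\,\mu(A_{M,\mathbf y})-\nu(A_{M,\mathbf y})-\Gamma(\mathbf y)-M/r\Big],$$

where $M\ge1$, $\mathbf y$ ranges over finite $r$-sparse level sequences, and $A_{M,\mathbf y}=B_M\cap\bigcap_kU(Z_k,y_k)$. Then $\mathbb E(\Xi-2r)^+\le1$.

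*Proof.* See Appendix B. ∎

### C. Learning Algorithm

**Algorithm 1 (Phased Scheduling with a Shared Pool).** Choose an integer $g\ge2$ and put $r=2g^2$. Let $H$ be the least positive integer with $(m+1)g^H\ge\Lambda$.

For $j=0,\dots,H-1$, phase $j$ starts once $(m+1)g^j-1$ locations have been processed, counting the $m$ initial ones. The last phase continues until time $\Lambda$. Set

$$s_j=\min\{(m+1)g^j-1,\lfloor\Lambda/g\rfloor\}.$$

Let $\nu_j$ put mass $g$ on each of the first $s_j$ locations, and let $M_j=\max\{2r,\lceil rW(\nu_j)\rceil\}$. At a miss in phase $j$, perform the first step that applies.

- **Step 1:** If Step 1 has been performed fewer than $M_j$ times over all phases, use level $\max(u,r)$ and append the current state to the pool.
- **Step 2:** If the optimal $r$-sparse plan for $\nu_j|_{B_{M_j}}$ has not stopped, pass it the current state. Use level $\max(u,y)$, where $y$ is its choice.
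- **Step 3:** Use level $u$.

**Theorem 2 (Cost of Algorithm 1).** For every network satisfying (1) and every $\mu$,

$$J(\mu)\le\beta\,(36g^4+64H)\,V(\mu).$$

Taking $g=\lceil(\ln x)^{1/5}\rceil$ gives $R_\beta(m,\Lambda)=O(\beta\ln x/\ln\ln x)$ for $x\ge16$. Taking $g=2$ gives $R_\beta(m,\Lambda)\le640\beta$ for $m\ge\Lambda$.

*Proof.* See Appendix C. ∎

## V. Scheduling with a Long Request History

### A. Lower Bound

One might expect the ratio to approach one as soon as $m\gg\Lambda$. This fails whenever $\beta>1$.

**Theorem 3 (Plateau).** Fix $\beta>1$ and $\epsilon>0$. There are $a,\Lambda_0>0$ such that $R_\beta(m,\Lambda)\ge\beta-\epsilon$ whenever $\Lambda\ge\Lambda_0$ and $m\le a\Lambda^2$. This holds already for blockage networks.

*Proof.* See Appendix D. ∎

The reason is that filling a cache node can be harmful. Cheap users of an empty node give the BS cheap chances to reach other nodes. A single expensive user may force a transmission that fills this node and removes those chances. Hence regions of probability $\Theta(\Lambda^{-2})$ can together affect the cost at first order. The construction relies on the rule that a node which can decode is filled.

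### B. Scheduling with the Empirical Distribution

**Algorithm 2 (Plug-In Scheduling).** Form the empirical distribution $\hat\mu$ of the $m$ samples, solve (3) for $\hat\mu$, and use $\pi_{\hat\mu}$.

**Theorem 4 (Cost of Algorithm 2).** There is an absolute constant $C$ such that, if $m\ge3$ and $\beta\Lambda\ln m\le\sqrt m$, then for every network satisfying (1) and every $\mu$,

$$J(\mu)\le\Big(1+C\,\frac{\beta\Lambda\ln m}{\sqrt m}\Big)V(\mu).$$

*Proof.* See Appendix E. ∎

The bound does not involve $N_C$, although the regions can divide $\mathcal X$ into $2^{N_C}$ parts of unknown probability. Once the shadowing states are fixed, each transmission imposes only one threshold on the uncovered set.

## VI. Conclusion

For reactive multicast with a known shadowing law and fixed cost spread $\beta>1$, the worst-case loss from an unknown user distribution has three regimes. It is $\Theta(\beta\ln x/\ln\ln x)$ for short histories, remains $\Theta(\beta)$ from $\Lambda$ to $o(\Lambda^2)$ samples, and vanishes when $m\gg\Lambda^2\ln^2\Lambda$. The factor $\ln^2\Lambda$ in the last transition and the exact rate beyond it remain open. Both algorithms solve dynamic programs over all cache states, and we do not claim that they are efficient.

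## Appendix A: Proof of Theorem 1

*1) Network.* Let $L$ be the largest integer with $L^{10(L+1)}\le x$, so $L\sim\ln x/(10\ln\ln x)$. All limits are as $L\to\infty$.

Node 0 always has price $L^5$, and its users have price 1. The other nodes form $L$ layers, each consisting of $L$ blocks of $L^6$ nodes. Their users have price $\beta$. Each of these nodes is open, at price $L^4$, with probability $p=L^{-6}$. Otherwise it is blocked, at price $L^8$.

Choose one *active* node in each block, uniformly and independently. Put $q_j=L^{-10j}/(m+1)$. The distribution $\mu$ gives mass $q_j/L$ to each active node of layer $j$, and the remaining mass to node 0.

*2) Cost with known distribution.* While some active node is empty, use level $L^4$ if an empty active node is open, and level $u$ otherwise. Afterwards, fill node 0 at the next miss.

The number of misses in the first stage is at most the maximum of $L^2$ independent geometric variables of mean $L^6$. Its mean is at most $1+(1+2\ln L)L^6$. Node 0 is empty during this stage, so each miss has conditional mean user price $1+o(1)$. The purchases cost at most $L^6+L^5$. Hence, for every choice of active nodes,

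$$V(\mu)\le(2+o(1))L^6\ln L. \tag{4}$$

*3) Cost of a learner.* Put $w=\lfloor\frac12L^6\ln L\rfloor$, $G=\beta Lw$ and $t_j=1/(L^2q_j)$ for $1\le j\le L+1$. Then $t_{L+1}\le\Lambda$ and $G=o(L^8)$. Draw the shadowing states of successive misses from one infinite i.i.d. sequence. Each statement below holds for all layers $j$ simultaneously with probability $1-o(1)$.

(a) *No location of layer $j$ is seen by time $t_j$, including the initial samples.* The failure probability is at most $2L^{-10}+1/L$.

(b) *Node 0 receives at least $G$ requests by time $t_1$, and each active node of layer $j$ receives at least $w$ requests in $(t_j,t_{j+1}]$.* These counts are Poisson with means at least $L^8/2$ and $L^7/2$. Apply Chebyshev's inequality and a union bound.

(c) *In each of the first $\lceil G\rceil$ states, at most $2L$ nodes of layer $j$ are open.* Each count is binomial with mean $L$, so the failure probability is at most $L\lceil G\rceil e^{-L/3}$.

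(d) *Some active node of layer $j$ is blocked in all the $w$ states following those used by time $t_j$.* These states are fresh, and $(1-p)^w\ge L^{-2/3}$. The failure probability is at most $L\exp(-L^{1/3})$.

(e) *If layer $j$ is unseen at time $t_j$ and has at most $\beta L^4\ln L$ filled nodes, then none of them is active.* To see this, record each location by its block, and condition on all randomness except the active nodes of layer $j$. If the layer is unseen, the filled set is then determined. It contains an active node of the layer with probability at most $\beta L^4\ln L/L^6$. The sum over layers is $o(1)$.

Suppose that (a)–(e) hold and the total cost is below $G$. Then there are fewer than $G$ misses, no level reaches $L^8$, and at most $G/L^4$ levels reach $L^4$. By (c), at most $2LG/L^4\le\beta L^4\ln L$ nodes per layer are ever filled. By (a) and (e), all active nodes of layer $j$ are empty at time $t_j$.

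By (d), one of them stays empty through the next $w$ misses. By (b), at least $w$ misses therefore occur in $(t_j,t_{j+1}]$. Also by (b), node 0 is filled by time $t_1$, so each of these misses costs at least $\beta$. The total is at least $\beta Lw=G$, a contradiction.

Thus every learner has $J(\mu)\ge(1-o(1))G$ for some choice of active nodes. By (4), its ratio is at least $(1-o(1))\beta L/4$. ∎

## Appendix B: Proof of Lemma 3

For a fixed set $A$,

$$\mathbb Ee^{-\nu(A)/g}=\big(1-(1-e^{-1})\mu(A)\big)^s\le e^{-s\mu(A)/2}.$$

Bounding the supremum by a sum gives

$$\mathbb Ee^{\Xi/g}\le\sum_{M\ge1}e^{-M/(gr)}\sum_{\mathbf y}e^{-\Gamma(\mathbf y)/g}.$$

The first sum is at most $gr$. Since $(1-e^{-z})^{-1}\le1+1/z$ and $e^{2g}\ge2g(g+1)$,

$$\sum_{y\in\{0,r,r+1,\dots\}}e^{-(1+y)/g}\le e^{-1/g}\big(1+(g+1)e^{-2g}\big)\le e^{-1/(2g)}.$$

Summing over the length of $\mathbf y$ bounds the second sum by $2g+1$. Therefore $\mathbb Ee^{\Xi/g}\le5g^4$, and

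$$\mathbb E(\Xi-2r)^+\le g\,\mathbb Ee^{(\Xi-2r)/g}\le5g^5e^{-4g}\le1 .\qquad∎$$

## Appendix C: Proof of Theorem 2

Write $V=V(\mu)$. The step applied at a miss is determined before its shadowing state is seen. We may therefore draw the states from independent i.i.d. sequences: one for the pool, one for the plan of each phase, and one for Step 3. We also extend the locations to an infinite i.i.d. sequence.

Run the plan of phase $j$ to completion on its sequence, whether or not the scheduler does so. Let $\Gamma_j$ be its weight, and let $A^{(j)}$ be its residual set intersected with $B_{M_j}$. Let $Q_j$ count the Step 3 misses in phase $j$. The $M_j$ are nondecreasing, so (1) gives

$$J\le\beta\,\mathbb E\Big[(1+r)M_{H-1}+\sum_{j<H}(\Gamma_j+Q_j)\Big]. \tag{5}$$

*1) Steps 1 and 2.* Since $gs_j\le\Lambda$, evaluating an optimal plan for $\Lambda\mu$ on $\nu_j$ gives $\mathbb EW(\nu_j)\le W(\Lambda\mu)\le4V$. Apply Lemma 2 conditionally on the locations, and use $V\ge1/2$, to obtain

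$$\mathbb E[\Gamma_j+\nu_j(A^{(j)})]\le8V,\qquad \mathbb EM_j\le2r+4rV\le8rV. \tag{6}$$

*2) Probability of many misses.* Let $F$ be the event that at least $2r$ misses occur. The first $2r$ misses all use Step 1. Run an optimal plan for $\Lambda\mu$ on the pool sequence, with weight $\Gamma$ and residual set $A$.

If $\Gamma\le r$, then $B_r\subseteq A$, so misses $r+1,\dots,2r$ come from $A$. In all cases, $r\mathbf 1_F$ is therefore at most $\Gamma$ plus the number of requests from $A$. The set $A$ is independent of the requests, so

$$\Pr(F)\le W(\Lambda\mu)/r\le4V/r. \tag{7}$$

*3) Step 3.* Condition on all the state sequences. Then $A^{(j)}$ is determined before phase $j$ starts. A Step 3 miss is a request from $A^{(j)}$ that arrives after $2r$ misses have already occurred.

Every phase but the last has at most $g(s_j+1)$ requests, each with a location independent of the past. The last phase has duration at most $\Lambda\le g(s_j+1)$. In both cases,

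$$\mathbb EQ_j\le g(s_j+1)\,\mathbb E[\mathbf 1_F\,\mu(A^{(j)})].$$

Let $\Xi_j$ be the variable of Lemma 3 for phase $j$. By its definition,

$$g(s_j+1)\mu(A^{(j)})\le g+4r+2\big[\nu_j(A^{(j)})+\Gamma_j+M_j/r+(\Xi_j-2r)^+\big].$$

Hence (6), (7) and Lemma 3 give

$$\mathbb EQ_j\le20V+2(8V+8V+1)\le56V.$$

Substituting in (5) yields $J\le\beta\,(8r(r+1)+64H)V$. Finally, $r\ge8$ implies $8r(r+1)\le9r^2=36g^4$. ∎

## Appendix D: Proof of Theorem 3

Let $k$ be a large integer, and suppose that $\Lambda\ge k^7$ and $m\le\Lambda^2/(4k^{11})$. We prove a ratio of $\beta-o(1)$ as $k\to\infty$, uniformly over such $\Lambda$ and $m$. Put $n=\lfloor\Lambda/k^7\rfloor$ and $D=k^5n$, so that $\Lambda/(2k^2)\le D\le\Lambda/k^2$.

*1) Network.* There is a *near* node, a *far* node, and $kD$ *candidates* in $n$ blocks of size $k^6$. One uniformly chosen candidate in each block is active, and the others have mass zero. Every blocked price is $kD$. The other parameters are as follows.

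| Node | User price | Mass under $\mu$ | Open price | Probability of being open |
|---|---|---|---|---|
| near | $1$ | the remainder | $\beta$ | $1-1/k$ |
| far | $\beta-1/k$ | $1/k$ | $1$ | $1/D$ |
| candidate | $\beta$ | $q=k^6/D^2$ if active | $k^4$ | $k^3/D$ |

The active candidates have total mass $nq=k/D\le k^{-4}$. Also, $mq\le1/k$.

*2) Cost with known distribution.* Until the far node is filled, use level $k^4$ when the near node is blocked and an empty active candidate is open. Otherwise use level $u$. After the far node is filled, use level $\beta$.

The purchases cost at most $nk^4=D/k$. The first stage has at most $D$ misses on average. While the near node is empty, each has conditional mean user price $1+O(\beta/k)$.

In this stage, only a miss from a candidate can fill the near node. While the near node is empty, a miss comes from a given active candidate with probability at most $2q$. That candidate is filled within a geometric number of misses of mean $D/k^2$. The near node is therefore filled in the first stage with probability at most $2nqD/k^2=2/k$. If this happens, the remaining user costs of the stage have mean at most $\beta D$.

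The second stage fills the near node within two misses on average. Its other misses come from candidates, and their mean number is at most $k\Lambda/D\le2k^3=o(D)$. Thus $V(\mu)\le(1+o(1))D$ for every choice of active candidates.

*3) Candidates filled by a learner.* Expectations now include the choice of active candidates. We may assume that the learner's mean cost $J$ is at most $\beta D$. Then it uses a level of at least $kD$ with probability at most $\beta/k$.

The number $X$ of open candidates in a state has mean $k^4$ and variance at most $k^4$. Hence

$$\mathbb E(X-2k^4)^+\le\frac{\mathbb E(X-k^4)^2}{4k^4}\le\frac14 .$$

A level $y<kD$ fills at most $2y+(X-2k^4)^+$ candidates. By (2), such levels fill at most $2J+J/4\le3\beta D$ candidates on average. The expected fraction of candidates ever filled is thus at most $4\beta/k$.

*4) Cost of a learner.* Let $\sigma$ be the time of the first request from a candidate, extending the request process beyond $\Lambda$ if necessary. Then $\Pr(\sigma>\Lambda/2)\le e^{-k^3/2}$.

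The block of this request is uniform and independent of the earlier history. It occurs in the initial samples with probability at most $mq\le1/k$. If it does not occur there, its active candidate is uniform and independent of the history. So the request arrives within the lifetime and finds its node filled with probability at most $(1+4\beta)/k$.

If the request is a miss, it forces a level of at least $\beta$. This fills the near node unless that node is blocked, which has probability $1/k$. The mean number of requests up to time $\sigma$ is $D/k$, so the far node has been open by then with probability at most $1/k$.

Consequently, with probability $1-o(1)$, we have $\sigma\le\Lambda/2$, and just after $\sigma$ the near node is filled and the far node is empty. Every later miss then costs at least $\beta-1/k$.

Let $\tau$ be the number of further states up to the first in which the far node is open. Let $N'$ count the far requests in $(\Lambda/2,\Lambda]$. On the event above, $\tau$ is geometric with mean $D$, and $N'$ is an independent Poisson variable with mean at least $kD/2$. The learner either pays $kD$ or incurs at least $\min(\tau,N')$ further misses. Therefore

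$$J\ge(1-o(1))(\beta-1/k)\,\mathbb E\min\{\tau,N',kD/\beta\}=(\beta-o(1))D .$$

Some choice of active candidates attains at least this average. ∎

## Appendix E: Proof of Theorem 4

*1) Uniform deviation.* Let $N$ be the number of requests, and let $Z_1,Z_2,\dots$ be the sequence that supplies the states of successive misses. Consider all sets

$$B=\{l:\rho(l)\in I\}\cap\bigcap_{k\le N}U(Z_k,y_k),$$

where $I$ is an interval and $y_k\ge0$. As $U(Z,0)=\mathcal X$, these include $A_t\cap\{\rho\in I\}$ for every policy and time. Define

$$\delta=\sup_B\Big(\sqrt{\mu(B)}-\sqrt{\hat\mu(B)}\Big)^2 .$$

We use the Vapnik–Chervonenkis relative deviation inequalities [12, Thm. 5.1]. Suppose that a class of sets cuts at most $\Pi$ subsets out of any $2m$ points. Then each of

$$\sup_B\frac{\mu(B)-\hat\mu(B)}{\sqrt{\mu(B)}},\qquad\sup_B\frac{\hat\mu(B)-\mu(B)}{\sqrt{\hat\mu(B)}}$$

exceeds $2\sqrt{(\ln\Pi+z)/m}$ with probability at most $4e^{-z}$.

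For fixed $Z_k$, the sets $U(Z_k,y)$ are nested. Conditionally on $N$ and the states, we can therefore take $\Pi=(2m+1)^{N+2}$. The larger of the two suprema is at least $\sqrt\delta$. Integrating the tail gives $\mathbb E\delta^2=O((\Lambda\ln m/m)^2)$. Put

$$\zeta=\sqrt{\Lambda\ln(1+\Lambda)\,\mathbb E[\delta\mid\hat\mu]},\qquad\theta=\Lambda\ln m/\sqrt m .$$

The hypothesis implies $m\ge\Lambda^2$, so Jensen's inequality gives

$$\mathbb E\zeta^4=O(\theta^4). \tag{8}$$

*2) Cost of a mismatched policy.* Fix the sample. Let $(\nu,\nu')$ be either $(\mu,\hat\mu)$ or $(\hat\mu,\mu)$, and let $J'$ be the expected cost of $\pi_\nu$ when the locations follow $\nu'$. The conditional law of $\delta$ is the same in both cases. We will show that

$$J'\le\big(1+C_1\beta(\zeta+\zeta^2)\big)V(\nu) \tag{9}$$

for an absolute constant $C_1$.

Put $b=6\beta V(\nu)$. Lemma 1 and (2) give $b\ge\beta+\max v_\nu$. Comparing the chosen level with the feasible level $u$ shows that $|\psi_\nu|\le b$. It also shows that the chosen level has conditional mean at most $b$, given the past and the location.

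Write $Y_t=v_\nu(\Lambda-t,A_t)$ and $\psi_t(l)=\psi_\nu(\Lambda-t,A_t,l)$, and define

$$e_t=\int_{A_t}\psi_t\,d(\nu'-\nu),\qquad h_t=\int_{A_t}\psi_t^2\,d\nu',\qquad\mathcal E=\mathbb E\int_0^\Lambda|e_t|\,dt<\infty .$$

By (3), the sum of $Y_t$ and the accumulated cost has drift $e_t$. Since $Y_\Lambda=0$,

$$J'\le V(\nu)+\mathcal E. \tag{10}$$

*3) Total variance.* Let $\Delta Y$ denote the jump of $Y$ at a miss. Pathwise,

$$0=Y_\Lambda^2=Y_0^2+2\int_0^\Lambda Y_{t-}\,dY_t+\sum(\Delta Y)^2 .$$

The drift identity and $0\le Y_t\le b$ then give $\mathbb E\sum(\Delta Y)^2\le2b(J'+\mathcal E)$.

At a miss, $\psi_\nu$ is the conditional mean of $y+\Delta Y$, given the past and the location. Its square is therefore at most the conditional mean of $2by+2(\Delta Y)^2$. Summing over the misses and using (10),

$$\mathbb E\int_0^\Lambda h_t\,dt\le6bJ'+4b\mathcal E\le b^2+10b\mathcal E. \tag{11}$$

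*4) Bound on the drift.* A larger path gain lowers $u$ and enlarges the feasible set in the definition of $\psi_\nu$. So $\psi_t(l)$ is monotone in $\rho(l)$, and the sets $B=A_t\cap\{\pm\psi_t>s\}$ belong to the class of part 1. Each satisfies $|\nu'(B)-\nu(B)|\le2\sqrt{\delta\nu'(B)}+\delta$.

Put $f(s)=\nu'(A_t\cap\{|\psi_t|>s\})$. Integrating over the level sets gives

$$|e_t|\le4\sqrt\delta\int_0^b\sqrt{f(s)}\,ds+2b\delta .$$

By the Cauchy–Schwarz inequality with weight $s+b/\Lambda$,

$$\Big(\int_0^b\sqrt{f(s)}\,ds\Big)^2\le\ln(1+\Lambda)\int_0^b(s+b/\Lambda)f(s)\,ds\le\ln(1+\Lambda)\,(h_t+b^2/\Lambda^2).$$

Apply Cauchy–Schwarz again, now over time and probability, and use (11):

$$\mathcal E\le4\zeta\sqrt{2b^2+10b\mathcal E}+2b\zeta^2 .$$

Solving gives $\mathcal E=O(b(\zeta+\zeta^2))$. With (10), this proves (9).

*5) Comparison with the optimum.* Applying (9) to $(\mu,\hat\mu)$ bounds $V(\hat\mu)$ in terms of $V(\mu)$. Applying it to $(\hat\mu,\mu)$ bounds the conditional cost of Algorithm 2 in terms of $V(\hat\mu)$. Hence

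$$J(\mu)\le V(\mu)\,\mathbb E\big(1+C_1\beta(\zeta+\zeta^2)\big)^2 .$$

By (8) and $\beta\theta\le1$, the expectation is $1+O(\beta\theta)$. ∎
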